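# The Learning Capacity of Human-in-the-loop Congestion Games with Compounding Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsourced navigation platform learns about a road only from the users it sends there. In the dynamic congestion game of Li and Duan, reports are noisy, hazard rates are unknown, and each hazard multiplies a path's latency. We ask how many paths a given stream of users can learn. We assume linear latency dynamics, hazards that are independent given their rates, and a prior that allows a path to be unstable in expectation. The answer is then a capacity region, which we determine up to cases of equality. Under any policy with bounded expected latency per slot, a path is eventually abandoned unless its reports supply Kullback–Leibler information at least as fast as its latency could compound. The number of learnable paths is therefore bounded independently of the network size. With one stochastic path and a slow safe path, the myopic and socially optimal policies share a critical crowd size, below which both stop learning almost surely. For parallel networks with a sufficiently slow safe path, we design payment-free recommendations that users willingly follow and that learn any set of paths strictly within capacity with probability close to one. In contrast, there are instances with $N$ users per slot where the myopic policy and every discounted optimum keep at most one path. With high probability, they then pay almost $N$ times our mechanism's long-run cost.

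## I. Introduction

Navigation platforms rely on travelers to report traffic conditions, so each routing decision also determines what the platform will know later. Li and Duan [1] model this loop with one safe path and several stochastic paths. Leftover traffic on a stochastic path shrinks in good conditions and grows after a hazard. The long-run hazard rate is unknown, and a larger crowd reports hazards more accurately. They observe that myopic routing can stop learning. They also state that the socially optimal policy learns every hazard rate, provided that the cost of estimation errors is small [1, Proposition 2]. Related models treat single arrivals [2] and queues [3].

Other studies of learning in routing games use costs that do not compound over time. Wu and Amin [4] show that beliefs can remain wrong on unused roads. Macault, Scarsini and Tomala [5] prove that sufficiently variable demand restores learning in series-parallel networks with unbounded costs. In classical bandit problems, an optimal discounted policy may abandon a good arm through bad luck [6], while logarithmically many samples of each inferior arm suffice for an asymptotically efficient policy [7].

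A further line of work uses private recommendations to make selfish users explore [8]–[11]. There, the obstacle to learning is the users' incentives. We identify a different obstacle, which remains even when the platform can dictate all routes.

Our question is *which sets of paths a given stream of users can learn at bounded expected cost*. We have not found this question in earlier work. Two exponential effects compete. Reports make the hypothesis that a path is unstable exponentially unlikely, but the backlog under that hypothesis is exponentially large. If the second effect wins, the expected latency explodes even while the hazard belief approaches the truth. Once this limit is known, a second issue is *how to reach it when users may reject recommendations*.

Our results concern the model of Section II, which has linear dynamics, conditionally independent hazards and a prior that allows instability.

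- *A capacity bound for all bounded policies:* We give explicit information constraints on the set of paths used forever (Theorem 1). Each such path must be visited in a positive fraction of all slots. The bound covers the myopic policy, every discounted optimum and every obedient mechanism.
- *A critical crowd size:* With one stochastic path, the bound is sharp for the myopic and optimal policies as the safe latency $\ell_0$ grows. When information is insufficient, both abandon the path after order $\log\ell_0$ slots, with an explicit common constant (Theorem 2).
- *A capacity-achieving mechanism:* For large $\ell_0$, our survey-and-patrol (SAP) mechanism is obedient and, with probability close to one, learns any target set that strictly meets the constraints (Theorem 3). The myopic and optimal policies can miss capacity by an unbounded factor (Theorem 4).
- *Extension to general networks:* The capacity region for bounded policies has the same form in any network with a safe route (Theorem 5).

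Several ideas have antecedents elsewhere. Our constraint resembles the data-rate theorems of networked control [12] and the critical observation rate in Kalman filtering [13]. Those results concern a known unstable system, whereas our constraint also binds on paths that are in fact stable. That parameter uncertainty can make unlikely hypotheses dominate an expected loss is Weitzman's theme [14]. We use the familiar decay of posteriors at Kullback–Leibler rates [15], and our schedules are randomized experimental designs in the sense of Chernoff [16]. Mixing hidden modes of operation to obtain obedience is an idea from [8], [9].

Sections II and III give the model and the policies. Section IV derives the capacity bound, and Section V presents the mechanism. Section VI treats general networks, Section VII gives a numerical illustration, and Section VIII concludes. Proofs are in the appendices.

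## II. System Model

Time is slotted, $t\in\{0,1,\dots\}$. In slot $t$, $N(t)$ atomic users choose among safe path $0$ and stochastic paths $\mathcal M=\{1,\dots,M\}$. The $N(t)$ are i.i.d. on $\{1,\dots,N\}$, with law $\nu_{\rm all}$ and mean $\bar N$, and are independent of road conditions. We write $n_i(t)$ for the number of users on path $i$. Logarithms are natural.

**Table I. Main notation**

| Notation | Meaning |
|---|---|
| $\bar x_i$, $X$ | Hazard rate of path $i$, and support of its prior |
| $\ell_i(t)$, $L_i(t)$ | True latency, and its posterior mean |
| $m(x)$ | Mean correlation coefficient at rate $x$ |
| $\tilde x$ | Tilted rate $x\alpha_H/m(x)$ |
| $D_n$ | Kullback–Leibler divergence for a crowd of $n$ |
| $S_\infty$ | Stochastic paths used infinitely often |

### A. Dynamic Congestion Model

The safe path has latency $\ell_0\ge0$. Stochastic paths follow the linear case of the dynamics in [1]:

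$$\ell_i(t+1)=\alpha_i(t)\big(\ell_i(t)+n_i(t)\big),\qquad \ell_i(0)=\ell^\circ>0. \tag{1}$$

The rates $\bar x_i$ are drawn independently from a prior $\mathbb P$ with closed support $X\subseteq[0,1]$. Given the rates, all coefficients $\alpha_i(t)$ are independent. Each equals $\alpha_H>1$ with probability $\bar x_i$, and $\alpha_L\in(0,1)$ otherwise. Define

$$m(x)=x\alpha_H+(1-x)\alpha_L,\qquad \tilde x=\frac{x\alpha_H}{m(x)}\ge x .$$

Throughout the paper we assume that the prior allows instability:

$$g:=\max_{x\in X}\log m(x)>0. \tag{2}$$

This holds for every prior with full support. It also holds for any prior whose support contains the rates estimated in [1, Section VII]. If instead $g<0$, expected latencies are bounded under every policy and our question does not arise.

### B. Human-in-the-loop Learning Model

The platform does not observe $\alpha_i(t)$ or $\ell_i(t)$. When $n\ge1$ users take path $i$, it receives a fused report $y_i(t)\in\{0,1\}$. Independently across paths and slots, the report is $1$ with probability $q_H(n)$ under $\alpha_H$ and $q_L(n)$ under $\alpha_L$. We assume that $0<q_L(n)<q_H(n)<1$, with $q_H$ nondecreasing and $q_L$ nonincreasing. An unused path returns $\emptyset$.

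Let $p_{x,n}$ be the law of a report at rate $x$. Thus $p_{x,n}(1)=xq_H(n)+(1-x)q_L(n)$ for $n\ge1$, and $p_{x,0}(\emptyset)=1$. For a law $\nu$ of crowd sizes, put

$$D_n(z\|x)=\mathrm{KL}(p_{z,n}\|p_{x,n}),\qquad D_\nu=\sum_n\nu(n)D_n .$$

Then $D_0=0$, and $D_n$ is nondecreasing in $n$ (Appendix A). Let $\bar D=\max_{z,x\in[0,1]}D_N(z\|x)<\infty$.

A *policy* chooses each allocation from the arrivals, past reports and private random draws. Let $\mathcal G_t$ be the platform's information before slot $t$. Let $\mathcal F_t$ add that slot's arrivals, draws and allocation. The hazard belief and expected latency are

$$x_i(t)=\mathbb E[\bar x_i\mid\mathcal G_t],\qquad L_i(t)=\mathbb E[\ell_i(t)\mid\mathcal G_t]=\mathbb E[\ell_i(t)\mid\mathcal F_t].$$

Here we depart from [1], which carries the posterior probability of the current hazard into the next slot and substitutes it into the latency recursion. That rule moves the log-odds by at least a fixed amount at every report, so it cannot settle at an interior rate on a path that stays in use. We use exact conditional expectations. Theorem 1 concerns true expected latency, so it applies whatever estimator the platform uses.

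## III. Problem Formulations for Routing Policies and Path Survival

### A. Myopic, Socially Optimal and Obedient Policies

As in [1], a user's expected cost is

$$c_0(t)=\ell_0+n_0(t),\qquad c_i(t)=L_i(t)+n_i(t)+V(n_i(t-1))\quad(i\in\mathcal M).$$

The variance cost $V$ is finite, nonnegative and nonincreasing, and $n_i(-1)=0$.

**Definition 1 (Policies).**

- A policy is *myopic* if $c_i(t)\le c_j(t)+1$ for every used path $i$ and every path $j$.
- It is *socially optimal* at discount factor $\rho\in(0,1)$ if it minimizes $\mathbb E\sum_t\rho^t\sum_{i=0}^M n_i(t)c_i(t)$.
- It is *obedient* if, for all $t$ and all paths $i\ne j$,
$$\mathbb E\big[n_i(t)\big(c_i(t)-c_j(t)-1\big)\big]\le0. \tag{3}$$
- It is *bounded* if $\sup_tJ(t)<\infty$, where $J(t)=\mathbb E\sum_{i\in\mathcal M}n_i(t)\ell_i(t)$.

A myopic allocation is a pure equilibrium of the current slot, and can be found by placing users greedily. Condition (3) is Bayesian incentive compatibility when recommendations are assigned to users uniformly at random. Each user knows the policy and the slot $t$, and sees only her own recommendation.

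**Lemma 1.** *Myopic, socially optimal and obedient policies are bounded. Almost surely, the first two use a stochastic path $i$ only when $L_i(t)\le C_0:=N(\ell_0+N)/(1-\rho)$.*

Appendix A proves Lemma 1 by comparing each policy with the safe path.

### B. Survival and Learning Convergence

A stochastic path *survives* if it is used infinitely often, and is *abandoned* otherwise. Let $S_\infty$ be the set of survivors.

**Lemma 2.** *Under any policy, $x_i(t)\to\bar x_i$ almost surely on $\{i\in S_\infty\}$. On $\{i\notin S_\infty\}$, the posterior of $\bar x_i$ is eventually constant and still has support $X$.*

The proof is in Appendix B. By Lemma 2, learning a path's rate amounts to keeping the path in use. It remains to find the possible sets $S_\infty$.

## IV. Learning Capacity Analysis

### A. Growth of the Expected Latency

Fix a path $i$ with true rate $z$. For Borel $A\subseteq X$, let $L_i^A(t)=\mathbb E[\ell_i(t)\mathbf 1\{\bar x_i\in A\}\mid\mathcal G_t]$. Define

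$$\Phi_{s,t}(x)=-\sum_{u<s}D_{n_i(u)}(z\|x)+\sum_{s\le u<t}\big[\log m(x)-D_{n_i(u)}(z\|\tilde x)\big].$$

**Lemma 3.** *For all $\delta,\epsilon>0$ there is a constant $K$, independent of the policy, $\ell_0$ and $z\in X$, with the following property. Given $\bar x_i=z$, with probability at least $1-\epsilon$, all $t\ge1$ and all $A$ satisfy*

$$\log L_i(t)\ge\max_{x\in X}\Phi_{0,t}(x)-K-\delta t, \tag{4}$$

$$\log L_i^A(t)\le\sup_{x\in A,\;0\le s<t}\Phi_{s,t}(x)+K+\delta t. \tag{5}$$

*The same holds with $D_{n_i(u)}$ replaced by $D_{\nu^u}$, where $\nu^u$ is the law of $n_i(u)$ given $\mathcal G_u$.*

The proof is in Appendix C. The quantity $\Phi_{s,t}(x)$ is the exponent contributed by traffic that entered in slot $s$, under hypothesis $x$. The tilted rate $\tilde x$ appears because most of the expected backlog comes from histories with unusually many hazards.

### B. The Capacity Bound

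Lemma 3 suggests defining the *information deficit*

$$\Gamma(z,\nu)=\max_{x\in X}\big[\log m(x)-D_\nu(z\|\tilde x)\big]. \tag{6}$$

**Definition 2 (Sustainable sets).** A *schedule* on a nonempty set $S\subseteq\mathcal M$ is a law $\mu$ of nonnegative integers $(n_i)_{i\in S}$ whose sum has law $\nu_{\rm all}$. Write $\mu_i$ for its marginals. Given the rates $\bar{\mathbf x}$, the set $S$ is *sustainable* if some schedule satisfies

$$m(\bar x_i)\le1\quad\text{and}\quad\Gamma(\bar x_i,\mu_i)\le0\qquad\text{for all }i\in S. \tag{7}$$

It is *strictly sustainable* if all these inequalities can be made strict. The empty set is strictly sustainable.

The constraints on $\mu$ are linear, with one for each pair $(i,x)$.

**Theorem 1.**

*(a) Suppose $\limsup_t t^{-1}\log J(t)\le r$ for some $r\ge0$. Then almost surely, for all $i\in S_\infty$ and $x\in X$,*

$$\liminf_{t\to\infty}\frac1t\sum_{u<t}D_{n_i(u)}(\bar x_i\|\tilde x)\ge\log m(x)-r. \tag{8}$$

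*(b) Under every bounded policy, $S_\infty$ is almost surely sustainable.*

Appendix D proves Theorem 1. Part (a) shows that even polynomial growth in expected latency does not relax the information constraint. The theorem also rules out learning a path through increasingly rare probes.

**Corollary 1.** *Under a bounded policy, almost surely, each survivor is used in a set of slots of lower density at least $g/\bar D$, and $|S_\infty|\le\bar N\bar D/g$. Suppose also that $1\in X$ and that the fused report is a majority vote of conditionally i.i.d. individual reports whose accuracy does not depend on the crowd size. Then*

$$\sum_{i\in S_\infty}\frac1{1-\bar x_i}\le\frac{\bar N\,D_1(0\|1)}{\log\alpha_H}. \tag{9}$$

Neither bound depends on $M$. The limit comes from not knowing the rates: for known rates, all paths with $m(\bar x_i)<1$ could be used forever at bounded expected cost.

### C. Critical Crowd Size for One Stochastic Path

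Write $\Gamma^*(z)=\Gamma(z,\nu_{\rm all})$ for the deficit when all users take the path.

**Theorem 2.** *Let $M=1$. Consider a myopic policy, or a socially optimal policy at a fixed $\rho$.*

*(a) For every $\ell_0$, the path is almost surely abandoned on the event that $\Gamma^*(\bar x_1)>0$ or $m(\bar x_1)>1$.*

*(b) As $\ell_0\to\infty$, $\Pr\big(\Gamma^*(\bar x_1)<0,\ m(\bar x_1)<1,\ 1\notin S_\infty\big)\to0$.*

*(c) Let $z\in X$ satisfy $\Gamma^*(z)>0$, and let $T$ be the last slot in which the path is used. Given $\bar x_1=z$, we have $T/\log\ell_0\to1/\Gamma^*(z)$ in probability as $\ell_0\to\infty$.*

The proof is in Appendix F. Part (a) holds for every $\rho$, even with $V=0$. Thus the conclusion of [1, Proposition 2] fails for exact Bayesian learning under (2).

With constant arrivals $N$, the deficit $\Gamma^*(z)$ is nonincreasing in $N$. We call the least $N$ with $\Gamma^*(z)<0$ the *critical crowd size*. For example, if $X=\{0,1\}$, a hazard-free path has negative deficit exactly when

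$$\mathrm{KL}\big(\mathrm{Ber}(q_L(N))\,\|\,\mathrm{Ber}(q_H(N))\big)>\log\alpha_H .$$

## V. SAP Mechanism with Capacity-Achieving Learning

### A. Mechanism Design and Analysis

A *target* is a measurable rule $S^*(\bar{\mathbf x})$ that selects a strictly sustainable set, such as a largest one. A *plan* is a set together with a schedule on it; the empty set needs no schedule.

For each set, fix a countable dense family of schedules. Since $\Gamma$ is continuous in the schedule, some member makes (7) strict for $S^*(\bar{\mathbf x})$. Choosing the first gives a *target plan* $\pi(\bar{\mathbf x})$ with countably many values.

**Definition 3 (SAP mechanism).** The parameters are $\epsilon\in(0,1)$, a survey length $t_0$ and a cap $B$. Before slot $0$, with probability $\epsilon/4$, the platform secretly enters *solo mode* for a uniformly random stochastic path $I$. It then proceeds as follows.

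1. *Survey.* In each slot $t<t_0$, spread the users as evenly as possible over the stochastic paths, taken in a fresh uniformly random order.
2. *Selection.* Before slot $t_0$, fix a plan $(S,\mu)$. In solo mode, take $(\{I\},\nu_{\rm all})$. Otherwise, take a value of $\pi(\bar{\mathbf x})$ with largest posterior probability.
3. *Patrol.* Call a slot $t\ge t_0$ *regular* if $S\neq\emptyset$ and $\max_{i\in S}L_i(t)\le B$. In a regular slot, draw the allocation from $\mu$ conditioned on its total being $N(t)$. In every other slot, use a myopic allocation.

**Theorem 3.** *For every target and every $\epsilon\in(0,1)$, there is $\bar\ell$ such that, for all $\ell_0\ge\bar\ell$, an obedient policy satisfies*

$$\Pr\big(S^*(\bar{\mathbf x})\subseteq S_\infty\big)\ge1-\epsilon .$$

*Unless the target is almost surely empty, SAP does so with $t_0$ and $B$ independent of $\ell_0$.*

The proof is in Appendix G. Obedience comes from the same compounding that limits capacity. A user sent to path $i$ cannot exclude solo mode, in which the platform may have stopped monitoring another path $j$. The expected latency of a blind switch to $j$ then grows with exponent $g$. The survey lets the platform use a cap $B$ with a strictly smaller exponent.

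Together, Theorems 1 and 3 determine the learning capacity up to equality in (7). For a sufficiently slow safe path, requiring obedience does not reduce it.

### B. Comparison with Myopic and Socially Optimal Policies

With several paths, the two standard policies need not reach capacity. In the next theorem, the *realized cost* of a slot is $\sum_{i=0}^M n_i(t)c_i(t)$ with $\ell_i(t)$ in place of $L_i(t)$.

**Theorem 4.** *For every $N\ge2$ and $\epsilon\in(0,1)$, there is an instance with $M=N$, constant arrivals $N$ and $V=0$ for which the following hold at all sufficiently large $\ell_0$.*

*(a) Under every myopic policy, and every socially optimal policy at any $\rho\in(0,1)$, almost surely at most one path survives. The realized cost is eventually at least $N^2$ in every slot.*

*(b) Under an obedient SAP mechanism, with probability at least $1-\epsilon$, all $N$ paths survive and the upper long-run average of the realized cost is at most $(1+\epsilon)N$.*

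The proof is in Appendix H. In this instance, enough information is obtained only when all users occasionally take the same path. Both standard policies stop doing so once the risk of a backlog is small. The risk then grows back, and each return carries a positive chance of losing a path forever.

Every slot costs at least $N$ under any policy, so SAP is nearly optimal here in the long run. The comparison concerns sample-path averages and is not a bound on discounted cost.

## VI. Extensions to General Networks

Consider any finite road network, such as the linear path graphs of [1]. Roads $1,\dots,M$ are stochastic, and the others are safe. Each stochastic road follows Section II, with $n_i(t)$ counting the users whose routes contain it. We assume that every stochastic road lies on some route, and that some route contains only safe roads.

A schedule on $S$ is now a law of route allocations that use no stochastic road outside $S$ and whose total has law $\nu_{\rm all}$. Let $\mu_i$ be the resulting law of the load on road $i$. Sustainability and targets are defined as before.

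**Theorem 5.** *In such a network, Theorem 1 holds unchanged. Conversely, for every target and every $\epsilon>0$, some bounded policy satisfies $\Pr(S^*(\bar{\mathbf x})\subseteq S_\infty)\ge1-\epsilon$.*

The proof is in Appendix I. We do not claim obedience in general networks.

## VII. Numerical Illustration

For four roads in Beijing, [1] estimates $\alpha_H=1.3$, $\alpha_L=0.3$ and stationary hazard rates $0.106$, $0.192$, $0.388$ and $0.936$. For illustration, we treat these as i.i.d. rates and let them form $X$. We suppose that users report independently, each correctly with probability $0.6$, and that votes are fused by majority with fair tie-breaking. This accuracy is our own choice.

Only $x=0.936$ has $m(x)>1$. It gives $g\approx0.212$ and $\tilde x\approx0.984$. The critical crowd size $N_c$ is therefore the least $n$ with $D_n(z\|\tilde x)>g$.

**Table II. Critical crowd sizes**

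| True rate $z$ | $m(z)$ | $N_c$ | Divergence at $N_c-1$ | Divergence at $N_c$ |
|---|---|---|---|---|
| 0.106 | 0.406 | 5 | 0.139 | 0.215 |
| 0.192 | 0.492 | 7 | 0.176 | 0.237 |
| 0.388 | 0.688 | 13 | 0.206 | 0.240 |

The third road clears about 31% of its backlog per slot on average. Nevertheless, every bounded policy eventually abandons it if at most twelve users arrive per slot. The peak demand of 121 users reported in [1] is well above these thresholds, so here the constraint matters for lightly traveled roads.

## VIII. Conclusion

When latency compounds linearly and the prior allows instability, a path can stay in use at bounded expected cost only if it receives a steady supply of information. We characterized the sets of paths that a stream of users can supply, up to cases of equality. On parallel networks with a slow safe path, private recommendations reach this capacity, while myopic and discounted-optimal routing can fall far below it.

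The equality cases in (7) remain open. So do the least safe latency that permits obedient learning and the capacity under Markov hazards.

## Appendix

### A. Preliminaries and Proof of Lemma 1

*Independence.* Generate the reports of path $i$ from independent uniform variables $U_i(t)$. Let $\omega_i$ collect $\bar x_i$ and all $\alpha_i(t)$ and $U_i(t)$. Once the arrivals and the platform's draws are fixed, each report history is an intersection of events, one for each $\omega_i$. Hence the $\omega_i$ are independent given $\mathcal G_t$ or $\mathcal F_t$. Each posterior follows from Bayes' rule with the allocations treated as fixed.

Every report value has positive probability under every rate. So almost-sure properties of finite histories remain true given any rates.

*Monotonicity.* Let $1\le n\le n'$. Consider the affine map sending $q_L(n')$ to $q_L(n)$ and $q_H(n')$ to $q_H(n)$. Its slope is in $(0,1]$, so monotonicity of $q_L$ and $q_H$ implies that it maps $[0,1]$ into itself. It is therefore a binary channel taking $p_{x,n'}$ to $p_{x,n}$ for every $x$. Data processing gives $D_n\le D_{n'}$.

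*Proof of Lemma 1.* For a myopic policy, comparison with path $0$ gives $L_i(t)\le\ell_0+N$ on every used path. For an obedient policy, summing (3) over $i\in\mathcal M$ with $j=0$ gives $J(t)\le N(\ell_0+N)$.

Given $\mathcal F_t$, an optimal policy's continuation cost is almost surely no larger than that of any alternative, including one that revises the current allocation. Otherwise, switching on an event of positive probability would lower its finite total cost. We call this the *comparison principle*.

Using only path $0$ costs at most $C_0$. Thus an optimal policy has $L_i(t)\le C_0$ on used paths, and $J(t)\le NC_0$. ∎

### B. Proof of Lemma 2

On $\{i\in S_\infty\}$, some crowd size $n\ge1$ occurs infinitely often on path $i$. By the martingale strong law, the average of the corresponding reports tends to $p_{\bar x_i,n}(1)$, which determines $\bar x_i$. So $\bar x_i\mathbf 1\{i\in S_\infty\}$ is measurable with respect to the full history, up to null sets. Martingale convergence gives $x_i(t)\to\bar x_i$ on this event.

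On the complement, the posterior is eventually the prior reweighted by a fixed, strictly positive likelihood. ∎

### C. Proof of Lemma 3

Drop the index $i$. By (1),

$$\ell(t)=\sum_{s<t}w_s\prod_{s\le u<t}\alpha(u),\qquad w_0=\ell^\circ+n(0),\quad w_s=n(s)\ \ (s\ge1). \tag{10}$$

At rate $x$ and crowd size $n$, direct calculation gives $\mathbb E[\alpha\mathbf 1\{y=v\}]=m(x)p_{\tilde x,n}(v)$ for every report value $v$. Put

$$\Lambda_{s,t}(x)=\sum_{s\le u<t}\log\frac{p_{x,n(u)}(y(u))}{p_{z,n(u)}(y(u))}.$$

Bayes' rule then yields

$$L^A(t)=\frac{\sum_{s<t}w_s\int_A \exp\big(\Lambda_{0,s}(x)+(t-s)\log m(x)+\Lambda_{s,t}(\tilde x)\big)\,d\mathbb P(x)}{\int \exp\big(\Lambda_{0,t}(x)\big)\,d\mathbb P(x)}. \tag{11}$$

Given $\bar x=z$, the following are martingales with increments bounded by $1$, for $1\le n\le N$:

$$Y_n(t)=\sum_{u<t:\,n(u)=n}\big(y(u)-p_{z,n}(1)\big),\qquad Y_n'(t)=\sum_{u<t}\big(\mathbf 1\{n(u)=n\}-\nu^u(n)\big).$$

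By Azuma's inequality, each exceeds $K'+\delta't$ in absolute value at time $t$ with probability at most $2e^{-K'\delta'}e^{-\delta'^2t/2}$. For large $K'$, none ever does so, with probability at least $1-\epsilon$. We work on this event.

For every $x\in[0,1]$,

$$\Lambda_{0,t}(x)+\sum_{u<t}D_{n(u)}(z\|x)=\sum_{n=1}^N\big[\operatorname{logit}p_{x,n}(1)-\operatorname{logit}p_{z,n}(1)\big]Y_n(t).$$

The brackets are uniformly bounded. Up to a uniform error $O(K'+\delta't)$, the exponent in the numerator of (11) is therefore $\Phi_{s,t}(x)$, and that in the denominator is $-\sum_{u<t}D_{n(u)}(z\|x)$. Replacing $n(u)$ by $\nu^u$ adds an error of the same order, by the bounds on $Y'_n$.

By compactness, $b_\tau=\inf_{x\in X}\mathbb P([x-\tau,x+\tau])$ is positive for every $\tau>0$. Any $Ct$-Lipschitz function $\phi$ satisfies

$$\max_X\phi-C\tau t+\log b_\tau\le\log\int e^\phi\,d\mathbb P\le\max_X\phi .$$

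Both $\Phi_{0,t}$ and $-\sum_{u<t}D_{n(u)}(z\|\cdot)$ are $Ct$-Lipschitz for a uniform $C$. The latter has maximum $0$, attained at $z$. Finally, $w_0\ge\ell^\circ$ and $\sum_sw_s\le\ell^\circ+Nt$. Taking $\delta'$ and $\tau$ small proves (4) and (5). ∎

The martingale property persists if we also condition on $\mathcal G_0$ and on $\omega_j$ for some $j\ne i$. Lemma 3 therefore holds under this conditioning too.

### D. Proofs of Theorem 1 and Corollary 1

*1) Part (a).* Fix $\delta>0$. Markov's inequality gives

$$\Pr\big(n_i(t)\ge1,\ L_i(t)>e^{(r+\delta)t}\big)\le J(t)e^{-(r+\delta)t},$$

which is summable. Also, (4) holds almost surely with some finite random $K$. So at every sufficiently late slot $\tau$ in which path $i$ is used,

$$\sum_{u<\tau}D_{n_i(u)}(\bar x_i\|\tilde x)\ge\tau\,\big(\log m(x)-r-3\delta\big)^+\qquad\text{for all }x\in X .$$

For a survivor and any large $t$, let $\tau\ge t$ be its next use. The sums up to $t$ and up to $\tau$ agree, because $D_0=0$. Hence the inequality holds with $t$ in place of $\tau$. Letting $\delta\downarrow0$ along a sequence proves (8).

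*2) The deficit constraint.* Let the policy be bounded, so that (8) holds with $r=0$. Suppose $S_\infty\ne\emptyset$. In each realized allocation, reassign all users outside $S_\infty$ to one fixed survivor. Let $\mu$ be a limit point of the empirical laws of these modified allocations.

By the strong law for $N(t)$, $\mu$ is a schedule on $S_\infty$. By (8) and monotonicity of $D_n$, $\Gamma(\bar x_i,\mu_i)\le0$ for all $i\in S_\infty$. Taking $x=\max X$ in (8) also gives

$$\liminf_t\frac1t\,\#\{u<t:n_i(u)\ge1\}\ge g/\bar D\qquad(i\in S_\infty). \tag{12}$$

*3) The stability constraint.* Let $\bar J=\sup_tJ(t)$. Fix $a>1$, a path $i$, a slot $t$ and an integer $k\ge1$. Define

$$F=\{m(\bar x_i)\ge a,\ n_i(t)\ge1\},\qquad F_j=F\cap\{n_i(t+j)\ge1\},\qquad F'=F\setminus\bigcup_{j\ge k}F_j .$$

Let $Q$ be the law obtained by drawing $\alpha_i(u)$, for $u\ge t$, at the tilt of $\bar x_i$. Everything else, including the policy, is unchanged. If an event $E$ does not depend on $(\alpha_i(u))_{u\ge t+j}$, then

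$$Q(E)=\mathbb E\Big[\mathbf 1_E\prod_{t\le u<t+j}\frac{\alpha_i(u)}{m(\bar x_i)}\Big].$$

In particular, $Q(F)=\Pr(F)$. On $F$ we have $\ell_i(t+j)\ge\prod_{t\le u<t+j}\alpha_i(u)$ for $j\ge1$. Hence $Q(F_j)\le a^{-j}\bar J$.

On $F'$, path $i$ is unused from slot $t+k$ onward, so changing its coefficients in those slots changes no report. Thus $F'$ does not depend on them. It follows that $Q(F')\le\alpha_H^k\Pr(t\le T_i<t+k)$, where $T_i$ is the last use of path $i$, and $T_i=\infty$ for a survivor. Therefore

$$\Pr(F)\le\frac{\bar Ja^{-k}}{1-1/a}+\alpha_H^k\Pr(t\le T_i<t+k).$$

Letting $t\to\infty$ and then $k\to\infty$ shows that $\Pr(m(\bar x_i)\ge a,\ n_i(t)\ge1)\to0$. By (12) and Fatou's lemma,

$$\frac g{\bar D}\Pr\big(m(\bar x_i)\ge a,\ i\in S_\infty\big)\le\liminf_t\frac1t\sum_{u<t}\Pr\big(m(\bar x_i)\ge a,\ n_i(u)\ge1\big)=0 .$$

Letting $a\downarrow1$ completes part (b).

*4) Corollary 1.* The density bound is (12). Summing it over survivors gives $|S_\infty|g/\bar D\le\bar N$. Under the additional assumptions, convexity and data processing give

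$$D_n(z\|1)\le(1-z)D_n(0\|1)\le(1-z)\,nD_1(0\|1).$$

By (7) at $x=1$, the mean of $\mu_i$ is at least $\log\alpha_H/((1-\bar x_i)D_1(0\|1))$. These means sum to $\bar N$, which proves (9). ∎

### E. Two Lemmas on Survival

Even a stable path may exceed a fixed cap infinitely often. We must show that the resulting interruptions lose little information.

Fix $\eta\in(0,1/2)$ and let $X_\eta=\{x\in X:m(x)\le1-\eta\}$. Split $L_i=G_i+H_i$, where $G_i=L_i^{X_\eta}$ and $H_i=L_i^{X\setminus X_\eta}$. In both lemmas, the probability and expectation bounds for path $i$ also hold given $\mathcal G_0$ and $\omega_j$, for $j\ne i$. The proofs are unchanged, by the independence in Appendix A.

**Lemma 4.** *There is $C_\eta$ such that, for every policy and all $B,\delta>0$, we have $\sup_t\mathbb E\,G_i(t)\le C_\eta$ and*

$$\Pr\big(\exists t:\ \#\{u<t:G_i(u)>B\}>\delta t\big)\le\frac{C_\eta}{\delta B}.$$

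*Proof.* Put $w=\ell^\circ+N$ and $\lambda=\sqrt{1-\eta}$. For $1\le k\le u$, let

$$W_{u,k}=\mathbb E\Big[\mathbf 1\{\bar x_i\in X_\eta\}\prod_{u-k\le v<u}\alpha_i(v)\ \Big|\ \mathcal G_u\Big].$$

By (10), $G_i(u)\le w\sum_kW_{u,k}$ for $u\ge1$. Moreover, $\mathbb E[W_{u,k}\mid\mathcal G_{u-k}]\le\lambda^{2k}$. This proves the expectation bound.

Taking $C_\eta\ge\ell^\circ$, we may assume $B\ge\ell^\circ$, since otherwise the probability bound is trivial. Slot $0$ is then not counted. If $G_i(u)>B$, some event

$$E_{u,k}=\{W_{u,k}>B(1-\lambda)\lambda^k/w\}$$

occurs. This event belongs to $\mathcal G_u$, and its probability given $\mathcal G_{u-k}$ is at most $\theta_k=w\lambda^k/((1-\lambda)B)$.

Fix $k$ and a residue class of $u$ modulo $k$. Along this class, the indicators of $E_{u,k}$ can be coupled below i.i.d. Bernoulli variables of mean $\min(\theta_k,1)$. Averages of i.i.d. variables form a reverse martingale. By Doob's maximal inequality, their running average ever exceeds $\delta_k=\delta/(k(k+1))$ with probability at most $\theta_k/\delta_k$.

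The union bound over all $k$ and all classes is $\sum_kk\theta_k/\delta_k\le C_\eta/(\delta B)$ for a suitable $C_\eta$. Outside this union, the count up to any $t$ is at most $\sum_k\delta_kt=\delta t$. ∎

A plan $(S,\mu)$ has *margin* $\eta$ if $m(\bar x_i)\le1-2\eta$ and $\Gamma(\bar x_i,\mu_i)\le-\eta$ for all $i\in S$. A policy is *$(t_0,B)$-patrolling* if it has three properties:

- In each slot $t<t_0$, it uses each stochastic path with probability at least $1/M$ given $\mathcal G_t$.
- It selects a $\mathcal G_{t_0}$-measurable plan $(S,\mu)$.
- In every regular slot, as in Definition 3, its allocation has law $\mu$ given $\mathcal G_t$.

**Lemma 5.** *There is $\gamma\in(0,g]$ such that every $\epsilon'>0$ admits a constant $B_0\ge2\ell^\circ$ with the following property. Let $t_0\ge0$ and $B\ge B_0e^{(g-\gamma/2)t_0}$. For any $(t_0,B)$-patrolling policy, there are events $\mathcal E_i$, each of probability at most $\epsilon'$. If the plan has margin $\eta$ and no $\mathcal E_i$ with $i\in S$ occurs, then almost surely $S\subseteq S_\infty$ and $H_i(t)\le B/2$ for all $i\in S$ and $t\ge t_0$.*

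*Proof.* Set

$$d=2\Big(\frac{\eta\,(q_H(1)-q_L(1))}{\alpha_H-\alpha_L}\Big)^2,\qquad \gamma=\min\Big\{\eta,\,g,\,\frac{dg}{\bar D},\,\frac dM\Big\},\qquad\delta=\frac\gamma{2+4gM}.$$

Take $K$ from the $\nu^u$ form of Lemma 3, with parameters $\delta$ and $\epsilon'/2$. Put $B_0=\max\{2e^K,\,2\ell^\circ,\,4C_\eta/(\delta\epsilon')\}$. Let $\mathcal E_i$ be the event that (5) fails, or that $\#\{u<t:G_i(u)>B/2\}>\delta t$ for some $t$. By Lemmas 3 and 4, $\Pr(\mathcal E_i)\le\epsilon'$.

Assume that the plan has margin $\eta$ and that no $\mathcal E_i$ with $i\in S$ occurs. Let $i\in S$, $z=\bar x_i$ and $x\in X\setminus X_\eta$. Then

$$\tilde x\ge x\ge z+\eta/(\alpha_H-\alpha_L).$$

By Pinsker's inequality, both $D_n(z\|x)$ and $D_n(z\|\tilde x)$ are at least $d$ for $n\ge1$. Also, $\Gamma(z,\mu_i)\le0$ forces $\mu_i(\{n\ge1\})\ge g/\bar D$.

Each summand of the $\nu^u$ form of $\Phi_{s,t}(x)$ is thus at most $g-\gamma$ before $t_0$, at most $-\gamma$ in a regular slot, and at most $g$ otherwise. Let $e(t)$ count the irregular slots in $[t_0,t)$. For $t\ge\max(t_0,1)$, inequality (5) gives

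$$\log H_i(t)\le K+gt_0-\gamma t+2g\,e(t)+\delta t. \tag{13}$$

We now use induction on $t\ge t_0$. The case $t=0$ follows from $B\ge2\ell^\circ$. Suppose $H_i(u)\le B/2$ for all $i\in S$ and $t_0\le u<t$. Every irregular slot before $t$ then has $G_i(u)>B/2$ for some $i\in S$. Hence $e(t)\le M\delta t$, and (13) yields

$$\log H_i(t)\le K+gt_0-\gamma t/2\le\log(B/2).$$

This completes the induction.

Since $M\delta<1/4$, there are infinitely many regular slots. Each uses path $i\in S$ with conditional probability at least $g/\bar D$. The conditional Borel–Cantelli lemma gives $i\in S_\infty$. ∎

### F. Proof of Theorem 2

Part (a) follows from Lemma 1 and Theorem 1.

For the other parts, we first find $b>0$ such that, for large $\ell_0$, both policies send everyone to path $1$ whenever $L_1(t)\le b\ell_0$. Choose $k\ge1$ with $\rho^kN/(1-\rho)\le1/4$, and put $b=1/(4kN\alpha_H^k)$.

For a myopic policy, the claim follows from $b\ell_0+N+V(0)<\ell_0$. For an optimal policy, consider sending everyone to path $1$ for $k$ slots and to path $0$ afterward. This continuation costs at most

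$$kN\big(\alpha_H^k(b\ell_0+kN)+N+V(0)\big)+\frac{\ell_0+N}4=\frac{\ell_0}2+O(1).$$

Sending even one user to path $0$ now costs more than $\ell_0$. The comparison principle proves the claim.

Both policies are therefore $(0,b\ell_0)$-patrolling with plan $(\{1\},\nu_{\rm all})$. By Lemma 5, the probability that this plan has margin $\eta$ and the path is abandoned tends to $0$ as $\ell_0\to\infty$. Letting $\eta\downarrow0$ proves (b).

For (c), take $\delta<\Gamma^*(z)$ and work on the event of Lemma 3. Since $n_1(u)\le N(u)$, we have $D_{\nu^u}\le D_{\nu_{\rm all}}$. So (4) gives $\log L_1(t)\ge(\Gamma^*(z)-\delta)t-K$, which bounds $T$ by Lemma 1.

Let $\tau$ be the first slot with $L_1(\tau)>b\ell_0$. Before $\tau$ we have $\nu^u=\nu_{\rm all}$, so (5) gives $\log L_1(\tau)\le(\Gamma^*(z)+\delta)\tau+K$. Since $T\ge\tau-1$,

$$\frac{\log(b\ell_0)-K}{\Gamma^*(z)+\delta}-1\le T\le\frac{\log C_0+K}{\Gamma^*(z)-\delta}.$$

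Here $\log C_0=\log\ell_0+O(1)$, and $\delta$ and $\epsilon$ are arbitrary. This proves (c). ∎

### G. Proof of Theorem 3

If the target is almost surely empty, a myopic policy suffices. Assume otherwise. The argument below works for any countably valued target plan that makes (7) strict.

*1) Survival.* Choose $\eta$ so small that $\pi(\bar{\mathbf x})$ has margin $\eta$ with probability at least $1-\epsilon/4$, and is nonempty with that margin with positive probability. By monotonicity of $D_n$, the plan $(\{i\},\nu_{\rm all})$ then has margin $\eta$ with some probability $p>0$, the same for every $i$.

Apply Lemma 5 with $\epsilon'=\min\{\epsilon/(4M),\,p/4\}$. Enlarge $B_0$ so that $B_0\ge8C_\eta/p$, and put $B=B_0e^{(g-\gamma/2)t_0}$. SAP is $(t_0,B)$-patrolling for every $\ell_0$.

An endless survey would identify all the rates, by Lemma 2. Martingale convergence therefore shows that the posterior mode of $\pi(\bar{\mathbf x})$ is correct with probability at least $1-\epsilon/4$ for all large $t_0$.

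There are four possible failures: solo mode, a wrong posterior mode, insufficient margin, and the event $\bigcup_i\mathcal E_i$. Each has probability at most $\epsilon/4$. Outside them, Lemma 5 gives $S^*(\bar{\mathbf x})\subseteq S_\infty$.

*2) Switching between stochastic paths during the survey.* The allocation in a slot $t<t_0$ is independent of the past. By symmetry, $\mathbb E[L_i(t)+V(n_i(t-1))]$ is the same for all $i\in\mathcal M$. The left side of (3) is thus $\mathbb E[n_i(t)(n_i(t)-n_j(t)-1)]$. This is nonpositive because loads differ by at most one.

*3) Switching between stochastic paths after the survey.* Let $t\ge t_0$, and let $R$ be the event that slot $t$ is regular. Outside $R$, the integrand in (3) is nonpositive. On $R$, every used path costs at most $B'=B+N+V(0)$. Hence

$$\mathbb E\big[n_i(t)(c_i(t)-c_j(t)-1)\big]\le NB'-\mathbb E[\mathbf 1_R\,n_i(t)\ell_j(t)]. \tag{14}$$

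Solo mode for $i$ has probability $\epsilon/(4M)$ and is independent of all road conditions. Condition on this mode and on $\omega_j$. The plan has margin $\eta$ with probability $p$. The events $\mathcal E_i$ and $\{G_i(t)>B/2\}$ each have probability at most $p/4$, the latter by Lemma 4 and Markov's inequality.

By Lemma 5, slot $t$ is therefore regular, with all users on $i$, with conditional probability at least $p/2$. Moreover, $\ell_j(t)\ge\ell^\circ\prod_{u<t}\alpha_j(u)$, and this lower bound depends only on $\omega_j$. Thus

$$\mathbb E[\mathbf 1_R\,n_i(t)\ell_j(t)]\ge\frac{\epsilon p\ell^\circ}{8M}\int m(x)^t\,d\mathbb P(x)\ge\frac{\epsilon p\ell^\circ}{8M}\,\mathbb P\Big(\log m>g-\frac\gamma4\Big)\,e^{(g-\gamma/4)t_0}.$$

The last probability is positive by the definition of $g$. Since $NB'=O(e^{(g-\gamma/2)t_0})$, one sufficiently large $t_0$ makes (14) nonpositive for all $t\ge t_0$. This choice does not involve $\ell_0$.

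*4) The safe path.* Path $0$ is recommended only in myopic allocations, so its users are obedient. Every recommended stochastic path costs at most

$$\bar\ell=\max\{B,\ \alpha_H^{t_0}(\ell^\circ+Nt_0)\}+N+V(0)$$

in survey and regular slots. If $\ell_0\ge\bar\ell$, nobody gains by switching to path $0$ in these slots. In the remaining slots this follows from myopia. ∎

### H. Proof of Theorem 4

Put $\beta=\epsilon/4$ and $\lambda=\epsilon/(2N)$. Take

$$X=\{0,1\},\quad \mathbb P(\{1\})=\lambda,\quad \alpha_H=2,\quad \alpha_L=\frac{\beta}{N+\beta},\quad \ell^\circ=\beta .$$

A path of rate $0$ then always has latency at most $\beta$.

Let $q_L(n)=1-q_H(n)$. For $1\le n<N$, set $q_H(n)=2/3$, so that $D_n(0\|1)=\frac13\log2$. Choose $q_H(N)>2/3$ so close to $1$ that $(\lambda/N)D_N(0\|1)>\log2$.

*1) Part (b).* Let $\mu$ send everyone to one uniformly random stochastic path with probability $\lambda$, and one user to each stochastic path otherwise. When all rates are $0$, this schedule makes (7) strict for $\mathcal M$. Use $(\mathcal M,\mu)$ as the target plan in that case, and the empty plan otherwise.

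Apply Appendix G with $\epsilon/2$. With probability at least $1-\epsilon$, all rates are $0$ and none of the four failures occurs. Then $H_i(t)\le B/2$ and $G_i(t)\le\beta\le B/2$ for $t\ge t_0$, so every such slot is regular. All paths survive. By the strong law, the upper long-run average cost is at most

$$N\beta+(1-\lambda)N+\lambda N^2\le(1+\epsilon)N .$$

*2) A dichotomy for the standard policies.* Consider a myopic or optimal policy. Write

$$H_i(t)=L_i^{\{1\}}(t)=x_i(t)\hat\ell_i(t),$$

where $\hat\ell_i(t)\ge\beta$ solves (1) with every coefficient equal to $2$. Unless the report is $0$, the belief does not decrease, so $H_i$ at least doubles. In every slot this has conditional probability at least $q_L(N)$.

Once $H_i>C_0$, the path is never used again, by Lemma 1. So whenever $H_i(t)\ge\zeta>0$, the conditional probability of abandonment is bounded below by a positive constant depending on $\zeta$. By Lévy's zero–one law, $H_i(t)\to0$ almost surely on $\{i\in S_\infty\}$. On the complement, $H_i(t)\to\infty$.

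*3) Neither policy keeps sending the full crowd.* For small $\zeta$, call a path *live* if $H_i(t)\le\zeta$ and *closed* if $H_i(t)>C_0$. We show that, almost surely, the following situation never occurs: every stochastic path is live or closed, all users take a live path $i$, and another path $j$ is live.

For a myopic policy, take $\zeta<1/2$. Then $c_i(t)\ge2>\beta+\zeta+1\ge c_j(t)+1$, a contradiction.

For an optimal policy, condition on $\mathcal F_t$. Let $Z$ be the event that all live paths have rate $0$. We have $\Pr(Z^c\mid\mathcal F_t)\le N\zeta/\beta$. For each live path $l$,

$$\mathbb E[\ell_l(t)\mathbf 1_{Z^c}\mid\mathcal F_t]\le(N+1)\zeta .$$

Fix a horizon $k$. For any routing on live and safe paths over $k$ slots, the event $Z^c$ therefore contributes $O(\zeta)$ to the expected cost. The implied constant does not depend on $t$ or the history.

Let $W$ be the optimal policy's expected discounted cost over the next $k$ slots, given $\mathcal F_t$ and $Z$. Since $W\le kN(\ell_0+N+\beta)$, its full continuation cost is at least $W-O(\zeta)$.

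Now sample $k$ allocations from their joint law under the optimal policy given $\mathcal F_t$ and $Z$. These allocations avoid closed paths. Play them regardless of the actual reports, but move one user from $i$ to $j$ in the first slot. Afterward, use only the safe path.

On $Z$, costs are determined by the allocations. The move saves $N^2-(N-1)^2-1\ge2$ in congestion. It adds at most $\beta$ to current latency cost, and at most $N\sum_{s\ge1}\alpha_L^s=\beta$ to future latency cost. The new continuation thus costs at most

$$W-\tfrac32+\rho^kC_0+O(\zeta).$$

Choosing $k$ large and then $\zeta$ small contradicts the comparison principle.

*4) Part (a).* Suppose that at least two paths survive. By steps 2 and 3, eventually no stochastic path receives all $N$ users. For a survivor, the left side of (8) at $x=1$ is then at most $\frac13\log2$. With $r=0$, the right side is $\log2$. Hence $|S_\infty|\le1$ almost surely.

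Eventually, each slot has some number $n$ of users on at most one stochastic path and the rest on path $0$. For $\ell_0\ge2N$, its cost is at least $n^2+(N-n)\ell_0\ge N^2$. ∎

### I. Proof of Theorem 5

Lemmas 2–5 use only the road dynamics, the reports and the conditional laws of the loads. They therefore apply to general networks. The same is true of Appendix D, except for the reassignment in step 2. That reassignment is now unnecessary: every limit point of the empirical route allocations avoids abandoned roads, and so is a schedule on $S_\infty$.

For achievability, omit solo mode. In each survey slot, choose a stochastic road uniformly and send everyone along a route containing it. In irregular slots, use the safe route. This policy is $(t_0,B)$-patrolling, so the survival argument of Appendix G applies. It is bounded because $J(t)\le MNB$ for all $t\ge t_0$. ∎
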